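# Online Learning with Gated Knowledge Gradients: Sharp Bounds under Regret Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We interpret the exploration multiplier of the online knowledge gradient (KG) as a regret budget for each arm, and determine how well such budgets can be spent. Consider a multi-armed bandit (MAB) with a default arm and $K$ challengers, Gaussian or bounded rewards, and bounded gaps. The expected loss on each inferior challenger must stay within a budget at all times. We prove an explicit regret lower bound for every instance and horizon $T$, and construct a horizon-free algorithm, gated KG (GKG), with an upper bound of the same form. If the arms are Gaussian or the default mean is known, GKG with slightly enlarged budgets matches every budget-respecting policy on all instances at once, up to a factor arbitrarily close to one and an additive $O(\sqrt{KT\ln(KT)}+K)$ term. For Gaussian arms we deduce the exact constant $1/(2e)$ of the Pareto regret frontier when one arm is strongly favored, and the exact price of an unknown horizon under budgets $ct^\alpha$ with $0<\alpha<1/2$. Without a default arm, a KG index attains on every instance the best selection error exponent compatible with a polynomial cap on per-arm regret.

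**Keywords:** Knowledge Gradient · Online Learning · Pareto Regret Frontier

## 1 Introduction

This paper concerns an agent who repeatedly chooses among finitely many actions with unknown rewards, and who must limit what it loses by experimenting. Usually no policy for such a problem is best on all instances, because exploring well against one instance means exploring badly against another. We identify a natural constraint under which this conflict disappears to first order.

The knowledge gradient (KG) scores an action by the expected improvement that one more observation brings to the final decision [7]. Online KG adds this score, times a multiplier, to the estimated reward. The original multiplier is the number of remaining rounds [15]. Lee and Powell [12] removed the need to know the horizon by placing a floor under the KG and adapting the multiplier, and gave a regret bound of order $\sqrt{KT\ln(KT)}$. They also point to the question behind this line of work: how should a KG policy balance exploration and exploitation when every reward counts?

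Related trade-offs in the MAB literature are known up to constant or logarithmic factors. Lattimore [11] described the Pareto regret frontier, which says how much regret the other arms must suffer if one arm is favored. Wu et al. [18] introduced conservative bandits, where the agent must never fall far behind a default arm. Bubeck et al. [2] showed that small cumulative regret limits how fast the best arm can be identified, and [6, 17] study the corresponding conflict between expected regret and its tail.

Our contributions are as follows.

- For Gaussian arms, online KG with any multiplier that keeps sampling all arms spends asymptotically equal regret on the suboptimal ones (Proposition 1). This suggests judging KG under per-arm regret budgets.
- Under such budgets, measured against a default arm, we give lower and upper regret bounds with the same explicit leading term (Theorems 1 and 2). If the arms are Gaussian or the default mean is known, one horizon-free policy is nearly best on all instances simultaneously (Corollary 1).
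- For Gaussian arms and a budget on total regret, we obtain exact constants for the strongly unbalanced part of the Pareto frontier, for the price of an unknown horizon, and for a small-gap regime of conservative bandits (section 5).
- Without a default arm, we find the optimal selection error exponent of every instance under a polynomial per-arm cap (Theorem 3).

## 2 Problem Setting

The arms are $\mathcal X=\{0,1,\dots,K\}$ with $K\ge1$. Arm $0$ is the *default* and the others are *challengers*. Successive pulls of arm $x$ give independent rewards $C_{x,1},C_{x,2},\dots$ with law $F_x$ and mean $\mu_x$, independently across arms. The laws belong to a family $\mathcal F$, which is one of the following:

- the Gaussian laws with variance $\sigma^2$;
- the Gaussian laws with unknown variances in $(0,\sigma^2]$;
- the Bernoulli laws, with $\sigma=1/2$;
- all laws on $[0,1]$, with $\sigma=1/2$.

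Each family is $\sigma$-sub-Gaussian and closed under exponential tilting.

An *instance* is $F=(F_0,\dots,F_K)$. Write $\mu^*=\max_x\mu_x$, $\Delta_x=\mu_x-\mu_0$ and $\Delta^*=\mu^*-\mu_0$. Let $d$ be the smallest positive difference between two means, with $d=\infty$ if there is none. Let $\mathcal I$ be the set of instances with $|\Delta_x|\le1$ for all $x$.

In round $t=1,2,\dots$ a possibly randomized policy pulls an arm $x_t$. Let $N_x(t)$ count the pulls of $x$ through round $t$. Let $n_t^x=N_x(t-1)$, and let $\bar\mu_t^x$ be the mean of those $n_t^x$ rewards. The regret is
$$R_T(F)=\sum_{t=1}^T\mathbb E_F[\mu^*-\mu_{x_t}].$$

**Definition 1.** Let $b_x(t)>0$ be nondecreasing in $t$. A policy is *$b$-safe* if
$$(\mu_0-\mu_x)\,\mathbb E_F N_x(t)\le b_x(t)\qquad\text{for all }F\in\mathcal I,\ x\ge1,\ t\ge1 .$$

With one challenger, this says that the regret is at most $b_1(t)$ whenever the default is optimal.

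Let $f(z)=z\Phi(z)+\phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. With flat independent priors and noise variance $\sigma^2$, online KG pulls each arm once and then chooses
$$x_t\in\arg\max_x\{\bar\mu_t^x+\rho_t\nu_t^x\},\qquad \nu_t^x=\tilde\sigma_t^x\, f\!\left(-\frac{|\bar\mu_t^x-\max_{y\ne x}\bar\mu_t^y|}{\tilde\sigma_t^x}\right).\tag{1}$$
Here $\tilde\sigma_t^x=\sigma/\sqrt{n_t^x(n_t^x+1)}$, and $\rho_t\ge0$ is the multiplier.

## 3 Online Learning with Gated KG

Algorithm 1 uses the KG to decide which challengers may be played, and an upper confidence bound to choose among them. Section 4.1 shows that its gate is an online KG comparison with the default arm.

**Algorithm 1: Gated KG (GKG)**

*Input:* budgets $b$, the scale $\sigma$, and a nonincreasing sequence $\eta_t\in(0,1)$.

Set $D=3(1+\sigma)$, $a_x(t)=(b_x(t)-D)^+$ and $\ell_t=\ln(4(K+1)t^3)$. Pull arm $0$ in round 1. In rounds $t=2,3,\dots$:

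1. Compute the radii $r_t^x=\sigma\sqrt{2\ell_t/n_t^x}$.
2. For the default, set $U_t=\bar\mu_t^0+r_t^0$ and $I_t^0=\bar\mu_t^0+(1+2/\eta_t)r_t^0$.
3. For each challenger, set $I_t^x=\bar\mu_t^x+r_t^x$. Call it *open* if
$$n_t^x(U_t-\bar\mu_t^x)<a_x(t).\tag{2}$$
4. Among the default and the open challengers, pull an arm with the largest index $I_t^x$.

For a challenger that has never been pulled, the left side of (2) is $0$ and the index is $\infty$. If $\mu_0$ is known, we use $U_t=I_t^0=\mu_0$ and set $\eta_t=0$.

The bounds involve a classical quantity from ruin theory, the Lundberg exponent [1].

**Definition 2.** For $m<\mu_x$, let
$$\lambda_x(m)=\sup\{\lambda\ge0:\ \mathbb E\,e^{\lambda(m-C_{x,1})}\le1\}.$$
For a Gaussian arm with variance $\sigma_x^2$, this is $2(\mu_x-m)/\sigma_x^2$. Define
$$G_T(F;b)=\sum_{t=1}^T\int_0^{\Delta^*}\exp\Big(-\sum_{x:\,\Delta_x>u}\lambda_x(\mu_0)\,b_x(t)\Big)\,du .\tag{3}$$
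Let $G_T^\eta$ be the same expression with $\lambda_x(\mu_0+\eta_t\Delta_x)$ in place of $\lambda_x(\mu_0)$. We use the convention $\infty\cdot0=0$.

**Theorem 1.** *Every $b$-safe policy, even one that knows $F_0$, satisfies*
$$R_T(F)\ \ge\ (1-\epsilon)\,G_T(F;b)-\ln(e/\epsilon)\min\{3\sigma\sqrt T,\ 4\sigma^2/d\}$$
*for all $F\in\mathcal I$, $T\ge1$ and $\epsilon\in(0,1/e]$.*

**Theorem 2.** *GKG is $b$-safe. For all $F\in\mathcal I$ and $T\ge1$, it satisfies $R_T(F)\le G_T^\eta(F;a)+\mathcal E_T$, where*
$$\mathcal E_T=\min\Big\{4\sigma\Big(\sqrt K+\frac2{\eta_T}\Big)\sqrt{2T\ell_T},\ \ \frac{16\sigma^2\ell_T}{d}\Big(K+\frac4{\eta_T^2}\Big)\Big\}+2K+4 .$$
*If $\mu_0$ is known, the terms containing $\eta_T$ are omitted.*

For Gaussian arms, $\lambda_x(\mu_0+\eta\Delta_x)=(1-\eta)\lambda_x(\mu_0)$. Taking $a=b/(1-\eta)$ therefore makes the two leading terms equal, which gives the following comparison.

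**Corollary 1.** *Suppose that the arms are Gaussian and $\eta_t\equiv\eta$, or that $\mu_0$ is known and $\eta=0$. Run GKG with budgets $b/(1-\eta)+D$. Then for every $b$-safe policy $\pi$, every $F\in\mathcal I$, every $T$ and every $\epsilon\in(0,1/e]$,*
$$R_T^{\rm GKG}(F)\ \le\ \frac{R_T^\pi(F)+3\sigma\ln(e/\epsilon)\sqrt T}{1-\epsilon}+\mathcal E_T .$$

To see when the additive terms are negligible, take a constant budget $b\ge\sigma^2/2$ and Gaussian arms with variance $\sigma^2$. If exactly one challenger beats the default, and does so by $\sigma^2/(2b)$, then $G_T=\sigma^2T/(2eb)$. This dominates the additive terms when $b=o(\sqrt{T/(K\ln T)})$.

The proofs rest on one number playing two roles. A good challenger fails the gate with probability at most about $e^{-\lambda_xb_x}$. Tilting its law by the same exponent $\lambda_x$ produces a bad challenger, on which each unit of regret buys exactly $\lambda_x$ units of information. Hence no safe policy can discover the good challenger with probability much above $1-e^{-\lambda_xb_x}$. The gate does not depend on $\lambda_x$, so it is efficient against all instances together. Complete proofs are in appendices A.4 and A.5.

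This pairing of laws is classical in sequential analysis [16]. Gating on realized rewards appears in [4], and playing the largest confidence bound among available arms comes from sleeping bandits [9]. Our contribution is the matching of the two bounds in (3) and its consequences.

## 4 Theoretical Analysis

### 4.1 The Multiplier as a Regret Budget

Compare an arm having $n\ge1$ samples and sample mean $\bar\mu$ with a known alternative worth $U$. We simplify $\tilde\sigma=\sigma/\sqrt{n(n+1)}$ to $\sigma/n$, so that the KG is
$$\nu=\frac\sigma n f\Big(-\frac{n|\bar\mu-U|}{\sigma}\Big).$$

**Lemma 1.** *Let $a\ge0$ and $\rho=(a/\sigma)/f(-a/\sigma)$. Then $\bar\mu+\rho\nu>U$ if and only if $n(U-\bar\mu)<a$.*

Thus (2) is an online KG test. A large multiplier $\rho$ allows an arm to lose about $\sigma\sqrt{2\ln\rho}$ in total.

The unmodified rule (1) behaves in the same way. The first part of the next result extends the sampling ratios that Ryzhov [14] found for offline KG.

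**Proposition 1.** *Let the arms be Gaussian with variance $\sigma^2$ and a unique optimal arm, and put $g_x=\mu^*-\mu_x$. Run (1) with arbitrary history-dependent multipliers $\rho_t\ge0$. Almost surely on the event that all arms are pulled infinitely often,*
$$\frac{g_xN_x(t)}{g_yN_y(t)}\to1\qquad\text{for all suboptimal }x,y .$$
*If the policy has regret $o(T^p)$ for every $p>0$ on every instance, then*
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{2\sigma^2K}{\min_{x:\,g_x>0}g_x}.$$

Consequently, no multiplier makes (1) attain the Lai–Robbins constant $\sum_{x:\,g_x>0}2\sigma^2/g_x$ on all instances when there are at least three arms. Asymptotically, the multiplier controls only a common regret budget for the suboptimal arms.

### 4.2 Conjugate Instances

**Lemma 2.** *Let $m<\mu_x$ and $\lambda=\lambda_x(m)$.*

1. *We have $\lambda\ge2(\mu_x-m)/\sigma^2$, and $\lambda_x(m')\to\lambda$ as $m'\downarrow m$.*
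2. *For $a\ge0$, we have $\mathbb P\big(\exists n\ge0:\sum_{i\le n}(m-C_{x,i})\ge a\big)\le e^{-\lambda a}$.*
3. *If $\lambda<\infty$, then $\tilde F_x(dc)=e^{\lambda(m-c)}F_x(dc)$ belongs to $\mathcal F$, has mean $\tilde\mu_x<m$, and satisfies*
$$\mathrm{KL}(\tilde F_x\|F_x)=\lambda(m-\tilde\mu_x)\ge\frac{(\mu_x-m)^2}{2\sigma^2}.$$
*For a Gaussian arm, $\tilde\mu_x=2m-\mu_x$.*

**Definition 3.** Let $S$ be a nonempty set of arms with $\mu_x>m$ and $\lambda_x(m)<\infty$. The *conjugate* $\tilde F$ of $F$ at $(S,m)$ replaces $F_x$ by $\tilde F_x$ for each $x\in S$.

**Lemma 3.** *For any policy, the divergence of the law of the first $t$ rounds under $\tilde F$ from its law under $F$ is*
$$k_t=\sum_{x\in S}\lambda_x(m)\,(m-\tilde\mu_x)\,\mathbb E_{\tilde F}N_x(t).\tag{4}$$
*With $h=\min_{x\in S}\mu_x-m$ and $\epsilon\in(0,1/e]$,*
$$\sum_{t=1}^T\mathbb P_F(x_t\notin S)\ \ge\ (1-\epsilon)\sum_{t=1}^Te^{-k_t}-\ln(e/\epsilon)\min\{T,\ 2\sigma^2/h^2\}.\tag{5}$$

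The results of this section are proved in appendices A.1–A.3.

## 5 Exact Rates in Benchmark Problems

Corollaries 2–4 concern Gaussian arms with a fixed variance $\sigma^2$ and instances in $\mathcal I$. They constrain only the *total* loss, so competing policies may move their budget between arms adaptively. The proofs for this section are in appendices A.6 and A.7.

### 5.1 The Pareto Regret Frontier

**Corollary 2.** *Let $T\to\infty$, with $K$ and targets $V_1,\dots,V_K$ allowed to depend on $T$. Assume*
$$\frac{\min_xV_x}{\sqrt{KT\ln T}}\to\infty,\qquad \frac{\max_xV_x}{T}\to0 .$$
*Consider policies with $R_T(F)\le V_x$ whenever challenger $x$ is optimal. Their smallest possible worst-case regret over instances with an optimal default is*
$$(1+o(1))\,\frac{\sigma^2T}{2e}\sum_{x=1}^K\frac1{V_x}.$$

Lattimore [11] determined the shape of this frontier up to constant factors. Corollary 2 locates it exactly in the stated range, and GKG attains it.

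### 5.2 The Price of an Unknown Horizon

An agent that does not know the horizon has to meet its budget in every round. Define
$$\gamma_\alpha=\sup_{v>0}\ v\int_0^1e^{-vs^\alpha}ds .$$

**Corollary 3.** *Fix $K$, $c>0$ and $0<\alpha<1/2$, and let $B(t)=ct^\alpha$. Require $R_t(F)\le B(t)$ for all $t$ whenever the default is optimal. Then the minimax regret at horizon $T$ is*
$$(1+o(1))\,\gamma_\alpha\,\frac{K\sigma^2T}{2B(T)},$$
*and one GKG policy attains it as $T\to\infty$. If the requirement applies only at a known horizon $t=T$, the same formula holds with $1/e$ in place of $\gamma_\alpha$.*

The price of an unknown horizon is therefore the factor $e\gamma_\alpha$. It increases from $1$ as $\alpha\downarrow0$ to $e\gamma_{1/2}\approx1.62$ as $\alpha\uparrow1/2$. Here $\gamma_{1/2}=2ve^{-v}$, where $v\approx1.793$ solves $e^v=1+v+v^2$.

### 5.3 Linear and Logarithmic Budgets

A linear budget gives the expectation form of the conservative constraint of [18].

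**Corollary 4.** *Fix $K$, and require $\sum_{s\le t}\mathbb E_F[\mu_0-\mu_{x_s}]\le\beta t$ for all $t$ and $F\in\mathcal I$. Let $\beta,h\to0$ with $h\beta T\to\infty$ and $\beta^2T\ln T\to0$. Then the minimax regret over instances with $\Delta^*=h$ is $(1+o(1))K\sigma^2/(2\beta)$.*

Logarithmic budgets produce a phase transition on each fixed instance.

**Corollary 5.** *Let $\mathcal F$ be any of the four families, and let $b_x(t)=c\ln(1+t)$ for all challengers, with $c>0$. Fix $F\in\mathcal I$ whose unique optimal arm is a challenger $x$, and put $\lambda=\lambda_x(\mu_0)$. Run GKG with $\eta_t=1/\ln(t+2)$.*

- *If $c\lambda<1$, every $b$-safe policy has regret $\Omega(T^{1-c\lambda})$, and GKG has regret $T^{1-c\lambda+o(1)}$.*
- *If $c\lambda>1$, GKG has regret $O(\ln^3T)$.*

### 5.4 Learning the Best Arm Without a Default

Now treat all arms alike, allow any of the four families, and drop the restriction on the gaps. Fix $b(t)=ct^\alpha$ with $c>0$ and $0<\alpha<1$. After round $T$, the policy recommends an arm $\hat x_T$. Call it *$b$-capped* if, on every instance,
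$$\limsup_{T\to\infty}\ \max_x\frac{(\mu^*-\mu_x)\,\mathbb EN_x(T)}{b(T)}\le1\qquad\text{and}\qquad\mathbb P(\mu_{\hat x_T}<\mu^*)\to0 .$$

By Lemma 1, the supremum of the values $U$ against which arm $x$ passes the KG test with allowance $b(t)$ is
$$\bar\mu_t^x+b(t)/n_t^x.\tag{6}$$
Calibrating KG in this way is an idea of Edwards et al. [5]. Bonuses of this form are studied in [17], and boundary-crossing analyses of related greedy rules appear in [13].

The *KG index policy* pulls an arm maximizing (6), giving unpulled arms index $\infty$. It recommends the arm with the largest sample mean among those with at least $j_T=\lceil\sqrt{Tb(T)}\rceil$ pulls, or an arbitrary arm if there are none.

**Theorem 3.** *Fix an instance, and let $m<\mu^*$ be the mean of one of its arms. Every $b$-capped policy satisfies*
$$\limsup_{T\to\infty}\frac{-\ln\mathbb P(\mu_{\hat x_T}\le m)}{b(T)}\ \le\sum_{x:\,\mu_x>m}\lambda_x(m).$$
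*The KG index policy is $b$-capped, and for it the ratio converges to the right side.*

This is an exact form, under per-arm caps, of the trade-off in [2]. One policy is optimal for every instance and every error threshold, without knowing the reward family. When the budget counts samples, uniform optimality already fails for two Bernoulli arms [3].

## 6 Discussion

The results give the KG multiplier an operational meaning. An agent can decide how much it is willing to lose on each arm by each round, and Lemma 1 converts that amount into a multiplier. No horizon is needed.

Per-arm budgets are essential to Corollary 1. Fix $K\ge2$ and a total budget $B$ with $B\to\infty$ and $B=o(\sqrt{T/\ln T})$. Consider the instances $F^x$ of appendix A.6 with $h=\sigma^2/(2B)$. Giving nearly the whole budget to arm $x$ yields regret about $hT/e$ on $F^x$. By (9), every policy has regret at least about $hTe^{-1/K}$ on one of these instances. So no policy is best on all of them under a total budget.

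There are three limitations. First, when per-arm budgets are of order $\sqrt{T/K}$, the additive terms in Theorems 1 and 2 are no longer negligible, so we do not determine the ordinary minimax constant. Second, the optimality statements concern GKG and the index (6), both of which modify rule (1). Third, correlated beliefs are not covered.

## 7 Conclusion

The online KG test limits the cumulative loss of each arm, and under per-arm budgets this is a nearly optimal way to explore. A single exponent governs both the chance that the test abandons a good arm and the information that any policy can buy with the same regret. This yields instance-wise regret bounds, exact trade-offs for a strongly favored Gaussian arm, and optimal selection exponents under polynomial per-arm caps.

## References

1. Asmussen, S., Albrecher, H.: Ruin Probabilities, 2nd edn. World Scientific (2010)
2. Bubeck, S., Munos, R., Stoltz, G.: Pure exploration in finitely-armed and continuous-armed bandits. Theoretical Computer Science **412**(19), 1832–1852 (2011)
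3. Degenne, R.: On the existence of a complexity in fixed budget bandit identification. In: Conference on Learning Theory (2023)
4. Du, Y., Wang, S., Huang, L.: A one-size-fits-all solution to conservative bandit problems. In: AAAI Conference on Artificial Intelligence (2021)
5. Edwards, J., Fearnhead, P., Glazebrook, K.: On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. arXiv:1607.05970 (2016)
6. Fan, L., Glynn, P.W.: The fragility of optimized bandit algorithms. arXiv:2109.13595 (2021)
7. Frazier, P.I., Powell, W.B., Dayanik, S.: A knowledge-gradient policy for sequential information collection. SIAM Journal on Control and Optimization **47**(5), 2410–2439 (2008)
8. Garivier, A., Ménard, P., Stoltz, G.: Explore first, exploit next: the true shape of regret in bandit problems. Mathematics of Operations Research **44**(2), 377–399 (2019)
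9. Kleinberg, R., Niculescu-Mizil, A., Sharma, Y.: Regret bounds for sleeping experts and bandits. Machine Learning **80**, 245–272 (2010)
10. Lai, T.L., Robbins, H.: Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics **6**(1), 4–22 (1985)
11. Lattimore, T.: The Pareto regret frontier for bandits. In: Advances in Neural Information Processing Systems (2015)
12. Lee, D., Powell, W.B.: Online learning with regularized knowledge gradients. In: Pacific-Asia Conference on Knowledge Discovery and Data Mining (2022)
13. Li, Z., Fan, W., Hong, L.J.: The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951 (2023)
14. Ryzhov, I.O.: On the convergence rates of expected improvement methods. Operations Research **64**(6), 1515–1528 (2016)
15. Ryzhov, I.O., Powell, W.B., Frazier, P.I.: The knowledge gradient algorithm for a general class of online learning problems. Operations Research **60**(1), 180–195 (2012)
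16. Siegmund, D.: Sequential Analysis: Tests and Confidence Intervals. Springer (1985)
17. Simchi-Levi, D., Zheng, Z., Zhu, F.: A simple and optimal policy design for online learning with safety against heavy-tailed risk. In: Advances in Neural Information Processing Systems (2022)
18. Wu, Y., Shariff, R., Lattimore, T., Szepesvári, C.: Conservative bandits. In: International Conference on Machine Learning (2016)

## A Proofs

We use the variational inequality
$$\mathrm{KL}(Q\|P)\ge\mathbb E_QZ-\ln\mathbb E_Pe^Z.\tag{7}$$
We also use Wald's identity $\mathbb E\sum_{i\le N_x(T)}(m-C_{x,i})=(m-\mu_x)\mathbb EN_x(T)$, which holds because each pull is chosen before its reward is seen.

### A.1 Proofs of Lemma 1 and Proposition 1

*Lemma 1.* If $\bar\mu>U$, both inequalities hold. If $\bar\mu=U$, both hold exactly when $a>0$. Otherwise put $z=n(U-\bar\mu)/\sigma>0$. The first inequality reads $z/f(-z)<\rho$. Since $z/f(-z)$ is strictly increasing, this is equivalent to $z<a/\sigma$. ∎

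*Proposition 1.* On the stated event, all sample means converge almost surely. Eventually the optimal arm has the largest sample mean, and the estimated gaps $\hat g_x$ converge to $g_x$. Since $\ln f(-z)\sim-z^2/2$, every suboptimal arm satisfies
$$\ln\nu_t^x\sim-(g_xn_t^x)^2/(2\sigma^2).$$

Suppose a suboptimal arm $x$ is pulled in a late round, and let $y$ be another suboptimal arm. Comparison with the optimal arm gives $\rho_t\nu_t^x\ge\hat g_x>0$. Comparison with $y$ gives $\rho_t\nu_t^y\le\rho_t\nu_t^x+\hat g_y$. Hence $\nu_t^y\le(1+\hat g_y/\hat g_x)\nu_t^x$, and therefore $g_yn_t^y\ge(1-o(1))g_xn_t^x$.

Between pulls of $x$, its count is fixed and that of $y$ cannot decrease. So the last inequality holds in all late rounds. Exchanging $x$ and $y$ proves the first claim.

Under the additional hypothesis, [10, Theorem 2] gives
$$\mathbb P\big(N_x(T)\ge(1-\epsilon)2\sigma^2\ln T/g_x^2\big)\to1$$
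for each suboptimal $x$ and each $\epsilon>0$. Thus all suboptimal arms are almost surely pulled infinitely often. So is the optimal arm, since the regret is $o(T)$. Apply the displayed bound to an arm with the smallest positive gap, transfer it to all $K$ suboptimal arms by the first claim, and take expectations. ∎

### A.2 Proof of Lemma 2

The function $\varphi(s)=\mathbb Ee^{s(m-C_{x,1})}$ is finite and strictly convex, with $\varphi(0)=1$ and $\varphi'(0)<0$.

1. Sub-Gaussianity gives $\ln\varphi(s)\le-s(\mu_x-m)+s^2\sigma^2/2$, which proves the lower bound. If $0<s<\lambda$, then $\varphi(s)<1$, so $\lambda_x(m')\ge s$ for $m'$ close enough to $m$. Since $\lambda_x$ is nonincreasing, the limit follows.

2. For $0<s<\lambda$, the process $\exp\big(s\sum_{i\le n}(m-C_{x,i})\big)$ is a nonnegative supermartingale starting at $1$. Ville's inequality bounds the probability by $e^{-sa}$. Let $s\uparrow\lambda$.

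3. If $\lambda<\infty$, then $\varphi(\lambda)=1$ and $\varphi'(\lambda)>0$. So $\tilde F_x$ is a probability law in $\mathcal F$, and $m-\tilde\mu_x=\varphi'(\lambda)>0$. The log-likelihood ratio is $\lambda(m-c)$, which gives the formula for the divergence. Taking $Z=s(\mu_x-C_{x,1})$ in (7) and optimizing over $s$ bounds the divergence below by $(\mu_x-\tilde\mu_x)^2/(2\sigma^2)$. For a Gaussian arm, the tilted mean is $\mu_x-\lambda\sigma_x^2=2m-\mu_x$. ∎

### A.3 Proof of Lemma 3

By the chain rule for bandit observations [8], the divergence equals $\sum_x\mathbb E_{\tilde F}N_x(t)\,\mathrm{KL}(\tilde F_x\|F_x)$. Lemma 2 then gives (4).

Put $p_t=\mathbb P_F(x_t\notin S)$, $q_t=\mathbb P_{\tilde F}(x_t\in S)$ and $L=\ln(1/\epsilon)\ge1$. Apply (7) with $Z=-s\mathbf 1\{x_t\in S\}$, where $s\ge0$. This gives $k_t\ge-sq_t-\ln(p_t+e^{-s})$, and hence
$$p_t\ge e^{-k_t}(1-sq_t)-e^{-s}.$$
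Choosing $s=k_t+L$ yields
$$p_t\ge(1-\epsilon)e^{-k_t}-q_t\psi(k_t),\qquad\psi(k)=(k+L)e^{-k}.$$

The function $\psi$ is nonincreasing on $[0,\infty)$, is at most $L$, and has integral $1+L$. In particular, $\sum_{t\le T}q_t\psi(k_t)\le LT$. By Lemma 2, $k_t-k_{t-1}\ge q_th^2/(2\sigma^2)$. Therefore also
$$\sum_{t\le T}q_t\psi(k_t)\le\frac{2\sigma^2}{h^2}\sum_{t\le T}(k_t-k_{t-1})\psi(k_t)\le\frac{2\sigma^2}{h^2}(1+L).$$
Since $1+L=\ln(e/\epsilon)$, inequality (5) follows. ∎

### A.4 Proof of Theorem 1

For $0\le u<\Delta^*$, let $S_u=\{x:\Delta_x>u\}$, a nonempty set of challengers. Then
$$R_T(F)\ge\int_0^{\Delta^*}\sum_{t\le T}\mathbb P_F(x_t\notin S_u)\,du .$$
We claim that the integrand is at least
$$(1-\epsilon)\sum_{t\le T}\exp\Big(-\sum_{x\in S_u}\lambda_x(\mu_0)b_x(t)\Big)-\ln(e/\epsilon)\min\Big\{T,\ \frac{2\sigma^2}{\max(u,d)^2}\Big\}.$$

If one of the exponents is infinite, this expression is nonpositive and the claim is trivial. Otherwise let $\tilde F$ be the conjugate of $F$ at $(S_u,\mu_0)$. It has the same default law as $F$. It also belongs to $\mathcal I$: Gaussian tilting changes the sign of $\Delta_x$, and bounded laws remain on $[0,1]$.

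Safety under $\tilde F$ and (4) give $k_t\le\sum_{x\in S_u}\lambda_x(\mu_0)b_x(t)$. Moreover $h\ge\max(u,d)$. The claim now follows from (5).

Finally, integrate the claim over $u$, using
$$\int_0^\infty\min\{T,2\sigma^2/u^2\}\,du=2\sigma\sqrt{2T}\le3\sigma\sqrt T,\qquad\int_0^\infty\frac{2\sigma^2\,du}{\max(u,d)^2}=\frac{4\sigma^2}d .\qquad∎$$

### A.5 Proof of Theorem 2

Let $H_t$ be the event that, for every arm $x$ and every $1\le n\le t$, the mean of the first $n$ rewards of $x$ is within $\sigma\sqrt{2\ell_t/n}$ of $\mu_x$. A union bound gives
$$\mathbb P(H_t^c)\le2(K+1)te^{-\ell_t}=\frac1{2t^2}.$$
So the expected number of rounds in which $H_t$ fails is less than $1$.

**Safety.** Fix $T$ and a challenger $x$ with $\mu_x<\mu_0$, and put $a=a_x(T)$. If $a=0$, the arm is not pulled by round $T$. Suppose $a>0$, so that $b_x(T)=a+D$.

The one-step loss $X=\mu_0-C_{x,1}$ satisfies
$$\mathbb E(X-y)^+\le(1+\sigma)\,\mathbb P(X\ge y)\qquad(y\ge0).$$
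For bounded rewards, this holds because $X\le1$. For Gaussian rewards, $X\sim\mathcal N(\delta,s^2)$ with $0<\delta\le1$ and $s\le\sigma$. By log-concavity, its mean excess over $y$ is nonincreasing in $y$. At $y=0$ it equals $\delta+s\phi(\delta/s)/\Phi(\delta/s)\le1+\sigma$.

Let $L_t=\sum_{i\le N_x(t)}(\mu_0-C_{x,i})$. Up to round $T$, the process $(L_t-a)^+$ can change only at two kinds of pulls of $x$.

- *Pulls with $L_{t-1}\ge a$.* If $U_t\ge\mu_0$, the gate (2) forbids such a pull. So these pulls require $H_t$ to fail, and their expected number is less than $1$. Each increases the process by at most $\mathbb EX^+\le1+\sigma$ in conditional expectation.
- *Upcrossings, with $L_{t-1}<a\le L_t$.* Two upcrossings are separated by a pull of the first kind, so their expected number is less than $2$. At a pull from below $a$, the conditional expected increase is at most $1+\sigma$ times the conditional probability of an upcrossing.

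Thus $\mathbb E(L_T-a)^+\le3(1+\sigma)=D$. Wald's identity gives
$$(\mu_0-\mu_x)\mathbb EN_x(T)=\mathbb EL_T\le b_x(T).$$

**Regret.** Call a challenger with $\Delta_x>0$ *ruined at $t$* if
$$\sum_{i\le n}(\mu_0+\eta_t\Delta_x-C_{x,i})\ge a_x(t)\qquad\text{for some }n\ge0 .$$
This event depends only on the arm's own reward sequence. These events are therefore independent across arms, and Lemma 2 bounds their probabilities.

Let $M_t$ be the largest $\Delta_x$ among challengers with $\Delta_x>0$ that are not ruined at $t$, or $0$ if there are none. Then
$$\sum_{t\le T}\mathbb E[\Delta^*-M_t]=\sum_{t\le T}\int_0^{\Delta^*}\prod_{x:\,\Delta_x>u}\mathbb P(x\text{ is ruined at }t)\,du\le G_T^\eta(F;a).$$

It remains to bound $\sum_{t\le T}\mathbb E[M_t-\Delta_{x_t}]$. Each term is at most $2$. First pulls of arms, together with rounds in which $H_t$ fails, contribute at most $2K+4$.

Consider any other round, and put $J_t=I_t^{x_t}-\mu_0$. When $\mu_0$ is unknown, we have $J_t\ge I_t^0-\mu_0\ge2r_t^0/\eta_t$ and $U_t-\mu_0\le2r_t^0$. Hence
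$$J_t\ge0,\qquad U_t\le\mu_0+\eta_tJ_t .$$
Both inequalities also hold when $\mu_0$ is known.

Suppose $\Delta_x>J_t$. Then $I_t^x\ge\mu_x>I_t^{x_t}$, so $x$ is not open. Since $U_t\le\mu_0+\eta_t\Delta_x$, the failure of (2) implies that $x$ is ruined at $t$. It follows that $M_t\le J_t$, and so
$$M_t-\Delta_{x_t}\le I_t^{x_t}-\mu_{x_t}\le\frac{c_{x_t}}{\sqrt{n_t^{x_t}}}.$$
Here $c_x=2\sigma\sqrt{2\ell_T}$ for challengers. For the default, $c_0=4\sigma\sqrt{2\ell_T}/\eta_T$, or $c_0=0$ if $\mu_0$ is known.

Arm $x$ therefore contributes at most $2c_x\sqrt{N_x(T)}$. The Cauchy–Schwarz inequality gives the first expression in $\mathcal E_T$.

If $M_t-\Delta_{x_t}$ is positive, it is at least $d$, because it is a difference of two means. So only pulls with $n_t^x\le c_x^2/d^2$ contribute positively, for a total of at most $2c_x^2/d$ on arm $x$. Summing over the arms gives the second expression. ∎

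### A.6 Proofs of Corollaries 2–5

**Common bounds for Gaussian arms.** Given $h_1,\dots,h_K\in(0,1]$, let $F^0$ have default mean $0$ and challenger means $-h_x$. Let $F^x$ change only the mean of arm $x$, to $+h_x$. The conjugate of $F^x$ at $(\{x\},0)$ is $F^0$.

For any policy, put $w_x(t)=h_x\mathbb E_{F^0}N_x(t)$. These quantities are nondecreasing in $t$ and sum to $R_t(F^0)$. Since $h\min\{T,2\sigma^2/h^2\}\le\sigma\sqrt{2T}$, Lemma 3 gives
$$R_T(F^x)\ge(1-\epsilon)h_x\sum_{t\le T}e^{-2h_xw_x(t)/\sigma^2}-\sigma\ln(e/\epsilon)\sqrt{2T}.\tag{8}$$
If all $h_x=h$ and $R_t(F^0)\le B(t)$ for $t\le T$, then averaging over $x$ and applying Jensen's inequality gives
$$\max_xR_T(F^x)\ge(1-\epsilon)h\sum_{t\le T}e^{-2hB(t)/(K\sigma^2)}-\sigma\ln(e/\epsilon)\sqrt{2T}.\tag{9}$$

For GKG, suppose challenger $x$ is optimal with $\Delta_x=h$. Keeping only its term in the exponent of $G_T^\eta$ gives
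$$R_T(F)\le h\sum_{t\le T}e^{-2(1-\eta_t)ha_x(t)/\sigma^2}+\mathcal E_T.\tag{10}$$
If the default is optimal, then $R_T(F)\le\mathcal E_T$. On every instance, safety bounds the total expected loss relative to the default by $\sum_xb_x(t)$.

**Corollary 2.** For the lower bound, take $h_x=eV_x/T$, which is eventually at most $1$. By (8),
$$V_x\ge(1-\epsilon)\,eV_x\,e^{-2h_xw_x(T)/\sigma^2}-o(V_x),$$
uniformly in $x$. Hence
$$w_x(T)\ge\big(1+\ln(1-\epsilon)-o(1)\big)\frac{\sigma^2T}{2eV_x}.$$
Sum over $x$ and let $\epsilon\downarrow0$.

For the upper bound, take constant budgets $b_x=(1+\epsilon)\sigma^2T/(2eV_x)$ and $\eta_t\equiv\epsilon/3$. The budgets tend to infinity uniformly, and $\mathcal E_T=o(\min_xV_x)$. Maximizing (10) over $h$ gives
$$R_T(F)\le\frac{(1+o(1))V_x}{(1+\epsilon)(1-\epsilon/3)}\le V_x$$
for large $T$, whenever $x$ is optimal. When the default is optimal, the regret is at most $\sum_xb_x$. Let $\epsilon\downarrow0$.

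**Corollary 3.** In (9), take $h=vK\sigma^2/(2B(T))$ with $v>0$ fixed. Then
$$h\sum_{t\le T}e^{-v(t/T)^\alpha}\sim\frac{K\sigma^2T}{2B(T)}\;v\int_0^1e^{-vs^\alpha}ds,$$
while the correction is $O(\sqrt T)=o(T^{1-\alpha})$. Take the supremum over $v$ and let $\epsilon\downarrow0$.

For the upper bound, use $b_x=B/K$ and $\eta_t=1/\ln(t+2)$. For each $\epsilon\in(0,1)$, there is $t_0$ such that $(1-\eta_t)a_x(t)\ge(1-\epsilon)B(t)/K$ for all $t\ge t_0$. Bounding the sum in (10) by an integral and maximizing over $h$ gives
$$R_T(F)\le t_0+\frac{\gamma_\alpha}{1-\epsilon}\,\frac{K\sigma^2T}{2B(T)}+O(\sqrt T\ln^{3/2}T).$$

For a known horizon, the regret on $F^0$ is at most $B(T)$ in every round $t\le T$. Repeat both arguments with the constant budget $B(T)$. This replaces $\gamma_\alpha$ by $\sup_vve^{-v}=1/e$.

The stated behavior of $e\gamma_\alpha$ follows from monotone convergence and the bounds $1\le e\gamma_\alpha\le1/(1-\alpha)$. The upper bound comes from maximizing over $v$ inside the integral.

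**Corollary 4.** With $B(t)=\beta t$, we have $h\sum_{t\le T}e^{-2h\beta t/(K\sigma^2)}\sim K\sigma^2/(2\beta)$. The correction in (9) is $o(1/\beta)$, which proves the lower bound.

For GKG with $b_x(t)=\beta t/K$ and constant $\eta$, inequality (10) gives
$$R_T(F)\le\frac{hDK}\beta+\frac{K\sigma^2}{2(1-\eta)\beta}+o(1/\beta).$$
Use $h\to0$, and then let $\eta\downarrow0$.

**Corollary 5.** For $u\in(\Delta^*-d,\Delta^*)$, the optimal arm is the only one with $\Delta_x>u$. So $G_T(F;b)\ge d\sum_{t\le T}(1+t)^{-c\lambda}$, and Theorem 1 gives the lower bound.

By Lemma 2, $\lambda_x(\mu_0+\eta_t\Delta_x)\to\lambda$. Thus, for each $\lambda'<\lambda$, the $t$-th term of $G_T^\eta(F;a)$ is $O(t^{-c\lambda'})$. On a fixed instance, $\mathcal E_T=O(\ln^3T)$. Theorem 2 gives both upper bounds. ∎

### A.7 Proof of Theorem 3

Put $S=\{x:\mu_x>m\}$ and $\Lambda=\sum_{x\in S}\lambda_x(m)$.

**The bound for all policies.** We may assume $\Lambda<\infty$. In the conjugate instance at $(S,m)$, the optimal mean is $m$ and all arms of $S$ are suboptimal. For a $b$-capped policy, (4) gives $k_T\le(1+o(1))\Lambda b(T)$. Also $q=\mathbb P_{\tilde F}(\hat x_T\in S)\to0$. Data processing gives
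$$k_T\ge(1-q)\ln\frac1{\mathbb P_F(\hat x_T\notin S)}-\ln2,$$
which proves the bound.

**The error exponent of the KG index policy.** Note that $b(T)=o(j_T)$ and $j_T=o(T)$. Fix $\epsilon>0$ with $m+2\epsilon<\min_{x\in S}\mu_x$.

Let $H$ be the event that, for every arm and every $n\ge j_T$, the mean of its first $n$ rewards is within $\epsilon$ of its true mean. A union bound gives $\mathbb P(H^c)=O(e^{-j_T\epsilon^2/(2\sigma^2)})$, so $-\ln\mathbb P(H^c)/b(T)\to\infty$.

Suppose $H$ holds and $\hat x_T\notin S$. Then no arm of $S$ has $j_T$ pulls, since such an arm would beat every eligible arm outside $S$.

At most $(K+1)j_T$ rounds pull an arm with fewer than $j_T$ previous pulls. Put $T'=T-(K+1)j_T$. Then some round $t\in[T',T]$ pulls an arm outside $S$ with at least $j_T$ previous pulls. For large $T$, its index is at most $m+\epsilon+b(T)/j_T\le m+2\epsilon$.

Every arm $x\in S$ has index at most $m+2\epsilon$ in that round. Hence
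$$\sum_{i\le n}(m+2\epsilon-C_{x,i})\ge b(T')\qquad\text{for some }n\ge1 .$$
By independence and Lemma 2,
$$\mathbb P(\hat x_T\notin S)\le\mathbb P(H^c)+\exp\Big(-b(T')\sum_{x\in S}\lambda_x(m+2\epsilon)\Big).$$
Since $b(T')/b(T)\to1$, letting $\epsilon\downarrow0$ shows that the lower limit of the exponent is at least $\Lambda$. Taking $m$ to be the largest suboptimal mean also shows that the recommendation is consistent.

**The regret cap.** Fix an optimal arm, let $\hat\mu_n$ be the mean of its first $n$ rewards, and put
$$W_t=\sup_{n\ge1}\big(\mu^*-\hat\mu_n-b(t)/n\big)^+ .$$
The sequence $W_t$ is nonincreasing, and the index of this arm in round $t$ is at least $\mu^*-W_t$. Lemma 2 gives $\mathbb P(W_t>y)\le e^{-2yb(t)/\sigma^2}$ for $y>0$. Therefore
$$A_\epsilon:=\sum_{t\ge1}\mathbb E(W_t-\epsilon)^+<\infty\qquad\text{for every }\epsilon>0.$$

Let $x$ be suboptimal, with gap $g_x$. Suppose its last pull by time $T$ occurs in round $t$, after $n\ge1$ earlier pulls. Its index is then at least $\mu^*-W_t$. Since $n\le t$ and $W_t$ is nonincreasing,
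$$\sum_{i\le n}(\mu^*-\epsilon-C_{x,i})\le b(t)+n(W_t-\epsilon)^+\le b(T)+\sum_{s\le T}(W_s-\epsilon)^+ .$$
The outer inequality is trivial if $n=0$.

The last pull adds at most $g_x+\max_{i\le T}(\mu_x-C_{x,i})^+$. The expectation of this maximum is at most $\sigma\sqrt{2\ln(T+1)}$. Wald's identity now gives
$$(g_x-\epsilon)\,\mathbb EN_x(T)\le b(T)+A_\epsilon+g_x+\sigma\sqrt{2\ln(T+1)} .$$
Divide by $b(T)$, let $T\to\infty$, and then let $\epsilon\downarrow0$. The policy is thus $b$-capped. The bound for all policies then applies to it, so its exponent converges to $\Lambda$. ∎
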